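# Exactly optimal sparse networks attain the threshold for robust synchronization without hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is optimal for synchronization when all its nontrivial Laplacian eigenvalues coincide. Unless some node broadcasts to all the others, such a Laplacian is nondiagonalizable, and it has been argued that optimality is therefore paid for with fragility. Here we show that it need not be. For every $k\ge2$, every $\rho>1/\sqrt k$ and all sufficiently large $n$, we construct an unweighted, strongly connected, optimal network of $n$ nodes with at most $k$ inputs and $2k+2$ outputs per node. In it, $t$ rounds of coupling multiply every deviation from synchrony by at most $C\rho^t$, with $C$ independent of $n$. No family with at most $k$ inputs and $n^{o(1)}$ outputs per node achieves $\rho<1/\sqrt k$, even with negative interactions. For smooth coupled maps whose largest slope $s$ is attained at a fixed point, such a family can tolerate small noise and mismatch uniformly in $n$ if and only if $k>s^2$, and it can then be taken exactly optimal. The constant $C$ is very large. A second construction, for $k\ge3$ and every $n\ge k$, gives the explicit one-round bound $(2+\sqrt2)/\sqrt k$.

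---

Lasers that lock their phases, generators that hold a common frequency, and processors that agree on an average must all do so despite noise and differences between units. The master stability function reduces linear stability to the eigenvalues of the network's Laplacian [1]. By that standard, Nishikawa and Motter identified the best networks as those whose nontrivial eigenvalues are all equal [2]. They showed that an unweighted network of this kind has $k(n-1)$ links for an integer $k$. Their conjecture on the remaining numbers of links has since been proved [3].

Eigenvalues, however, describe only infinitesimal perturbations and long times. An optimal Laplacian is diagonalizable only if every node that sends a signal sends it to all the others [4]. All other optimal networks have Jordan blocks, and a perturbation of size $\delta$ can move their eigenvalues by order $\delta^{1/(n-1)}$ [2]. Their sensitivity has been studied experimentally and theoretically [5–7]. Muolo et al. concluded that there is a trade-off between optimality and resistance to finite perturbations [8]. That conclusion is disputed [9], but the optimal networks known to be insensitive rely, as far as we know, on broadcasting nodes. Can a large network in which every node has few links be both optimal and robust?

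Graph theory supplies each property separately. De Bruijn graphs are sparse and optimal, but they have bottlenecks [10]. Almost-normal Ramanujan digraphs are sparse and damp perturbations at the best possible exponential rate. However, in any almost-normal $k$-regular family the nontrivial eigenvalues spread out to distance $\sqrt k-o(1)$ from $k$ [11], as they also do in random regular digraphs [12].

Here we show that the two properties are compatible. Exactly optimal networks of bounded degree come arbitrarily close to the best damping rate available to any network without hubs. As a result, they attain the same threshold for robust synchronization.

## Results

### Robustness that does not deteriorate with size

Let $A_{ij}$ be the strength of the link from $j$ to $i$, and let $L_{ij}=\delta_{ij}\sum_l A_{il}-A_{ij}$. The network is *binary* if $A_{ij}\in\{0,1\}$. It is *optimal* if the eigenvalues of $L$ are $0$ and

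$$\lambda_2=\cdots=\lambda_n>0. \tag{1}$$

Degrees count links regardless of their strength. A family of networks with $n\to\infty$ is *hub-free* if its largest out-degree is $n^{o(1)}$.

One round of coupling with strength $\bar\varepsilon$ applies the matrix $W=I-\bar\varepsilon L$. Let $\Pi$ be the orthogonal projection that removes the mean of a vector, and write $\|T\|_\perp=\|\Pi T\|$ for the spectral norm of $\Pi T$. Then $\|W^t\|_\perp$ is the largest factor by which $t$ rounds can multiply a deviation from synchrony. A standard count of Alon–Boppana type (compare Ref. [11]) limits how small it can be.

**Proposition 1.** *Let $k\ge2$. In a hub-free family with in-degrees at most $k$, arbitrary real link strengths and arbitrary $\bar\varepsilon$, every fixed $t$ satisfies*

$$\liminf_{n\to\infty}\|W^t\|_\perp\ \ge\ \frac{k^{-t/2}}{\sqrt2}.$$

The familiar sparse optimal networks are far from this limit. De Bruijn graphs have $\liminf\|W^t\|_\perp\ge1$ for every $t$. So do hub-free spanning trees, and hub-free networks grown from a fixed seed by the rule of Ref. [2] (Supporting Information, Section 1). In these examples the worst perturbation is not damped within any time that is independent of $n$.

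### Optimal networks at the limit

Our main result is that this failure does not follow from Eq. 1.

**Theorem 1.** *Let $k\ge2$ and $\rho>k^{-1/2}$. There are constants $C$ and $n_0$ such that, for every $n\ge n_0$, some strongly connected binary network on $n$ nodes has the following properties, with $W=I-L/k$.*

1. *In-degrees are at most $k$ and out-degrees are at most $2k+2$.*
2. *$\lambda_2=\cdots=\lambda_n=k$.*
3. *$\|W^t\|_\perp\le C\rho^t$ for all $t\ge0$.*
4. *For every map $F$, the system $x_i(t+1)=\sum_jW_{ij}F(x_j(t))$ synchronizes exactly, from every initial state, within $C\log n$ steps.*

*If $k$ is even and $n=2^rn_0$ with $r\ge1$, then $W$ can be taken doubly stochastic.*

Property 3 gives $\|(z-W)^{-1}\|_\perp\le C/(|z|-\rho)$ for $|z|>\rho$, with the inverse taken modulo constant vectors. Hence, for $\rho'>\rho$, a change of $L$ with zero row sums and norm below $k(\rho'-\rho)/C$ keeps all nontrivial eigenvalues within $k\rho'$ of $k$, however large the Jordan blocks are. The doubly stochastic examples are bounded-degree expanders on which the random walk is exactly uniform after $O(\log n)$ steps.

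In the construction, each node carries a binary address. Most links scramble the address reversibly, in a way that makes perturbations cancel. The other links, which we call gates, erase one bit. Placing a gate on every cycle forces Eq. 1, but each erasure weakens the cancellation. We therefore regulate the gates with a self-correcting clock, so that they are rare except along a few short cycles where they do no harm.

### Contraction in a single round

The clock makes $C$ and $n_0$ very large. Making every link a gate gives small explicit constants, at the cost of a bounded factor in the rate.

**Theorem 2.** *For all $k\ge3$ and $n\ge k$, some strongly connected binary network on $n$ nodes has properties 1 and 2, has property 4 with at most $2+\log_2(n/k)$ steps, and satisfies*

$$\|W\|_\perp\le\frac{2+\sqrt2}{\sqrt k}.$$

*If $n=2^rk$ with $r\ge1$, the numerator can be replaced by $1+\sqrt2$.*

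For $k\ge12$, every deviation thus shrinks in every round.

### A sharp threshold for noisy and non-identical units

Consider coupled maps with disturbances,

$$x_i(t+1)=\sum_jW_{ij}F(x_j(t))+\xi_i(t),\qquad x_i\in\mathbb R^d. \tag{2}$$

We assume that $DF$ is bounded and uniformly continuous, and set $s=\sup\|DF\|$. The term $\xi$ can represent noise, or the effect of replacing $F$ by slightly different maps $F_j$. Let $|x|_{\rm rms}^2=\frac1n\sum_i|x_i|^2$, and let $\sigma(x)=|\Pi x|_{\rm rms}$ be the synchronization error.

A family *synchronizes $F$ robustly* if there are $\eta,C'>0$ and $\theta<1$, all independent of $n$, such that

$$\sigma(x(t))\le C'\theta^t\sigma(x(0))+C'\zeta \tag{3}$$

whenever $\sigma(x(0))\le\eta$ and $\sup_t|\xi(t)|_{\rm rms}\le\zeta\le\eta$. This allows every node to be slightly disturbed, or a small fraction of the nodes to be strongly disturbed.

**Theorem 3.** *Let $k\ge2$.*

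*(a) If $s<\sqrt k$, the optimal networks of Theorem 1, for any $\rho>k^{-1/2}$ with $s\rho<1$, synchronize $F$ robustly.*

*(b) If $F$ has a fixed point at which $DF$ has spectral radius at least $\sqrt k$, then no hub-free family with in-degrees at most $k$ synchronizes $F$ robustly, whatever its real link strengths and $\bar\varepsilon$.*

When the spectral radius at some fixed point equals $s$, the two parts meet at the condition $k>s^2$. For example, take the logistic map $4x(1-x)$, continued linearly outside $[0,1]$. Sixteen inputs per node are never enough for a hub-free family, even with negative interactions. Seventeen are enough, with an unweighted and exactly optimal family.

If $s<\sqrt k/(2+\sqrt2)$, the networks of Theorem 2 satisfy Eq. 3 with no smallness condition. This follows from $\sigma(x(t+1))\le s\|W\|_\perp\sigma(x(t))+\zeta$.

### Continuous time and coupling cost

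For the system $\dot x_i=F(x_i)-\bar\varepsilon\sum_jL_{ij}H(x_j)$, let $Y(t;a)$ be the fundamental solution of the master stability equation $\dot y=[DF-a\,DH]\,y$ along a synchronous trajectory.

**Theorem 4.** *Let $k\ge2$.*

*(a) Suppose that $\|Y(t;a)\|\le C_1e^{-\gamma t}$ on a complex disc $|a-a^*|\le\rho'a^*$, where $a^*>0$ and $\rho'>k^{-1/2}$. Take the networks of Theorem 1 with $\rho<\rho'$, and set $\bar\varepsilon=a^*/k$. Then linearized deviations from synchrony are multiplied by at most $CC_1e^{-\gamma t}/(1-\rho/\rho')$, for every $n$.*

*(b) Among hub-free binary families with in-degrees at most $k$, the supremum of the rates $\gamma$ for which $\sup_{n,t}e^{\gamma t}\|e^{-tL}\|_\perp<\infty$ is $k-\sqrt k$. The supremum over optimal families is the same.*

Ref. [2] found that the coupling cost of an optimal network does not depend on its number of links. Part (b) shows what changes if the linear stability bounds must be uniform in $n$. For $H(x)=x$ and hub-free binary families, the usable rate is $k-\sqrt k$ rather than $k$. The cost is therefore larger by the factor $1/(1-k^{-1/2})$, which decreases as links are added.

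## Conclusions

Fragility is a feature of particular optimal networks and is not forced by their spectrum. Without hubs, the number of inputs per node sets a limit on the damping rate, and complete degeneracy of the eigenvalues can be imposed without changing that limit.

Theorems 1 and 2 are existence results, and we give no efficient algorithm. We do not know whether one optimal family can work for all $\rho>k^{-1/2}$ at once, or what the best constant in Theorem 2 is. For maps whose largest slope is not attained at a fixed point, Theorem 3 leaves a gap between its two conditions.

## Materials and Methods

### Definite networks

Let $g_1,\dots,g_k$ map the set of nodes to itself, with $g_1(i),\dots,g_k(i)$ distinct for each $i$. Give node $i$ a link from each $g_a(i)\ne i$. This network is binary, and

$$L=kI-B,\qquad W=B/k,\qquad (Bf)(i)=\sum_af(g_a(i)).$$

Following automata theory [13], we call it *definite of depth $R$* if every composition of $R$ of the maps is constant. This has three consequences.

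- The matrix $B^R$ has identical rows, so $B$ has spectrum $k,0,\dots,0$. This is property 2.
- Without disturbances, $x_i(R)$ is a fixed function of the initial states at the images of $i$ under these compositions. The images do not depend on $i$, so the network synchronizes in $R$ steps.
- If no column of $B$ vanishes, every node $j$ is in the image of some composition of $R$ maps. That composition sends every node to $j$, so the network is strongly connected.

### A tower of optimal networks

Start from a definite network of depth $M$ on a set $Q$ of *states*, with maps $h_a$ and all column sums equal to $k$. Draw an *arc* from $u$ to each $h_a(u)$, so that arcs point against links. Choose a set of arcs, the *gates*, that meets every directed cycle, including loops. Give each gate $e$ a bit $b_e$, so that among the gates entering any state the numbers of zeros and ones differ by at most one.

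Each arc $e$ acts on words $x\in\{0,1\}^r$, $r\ge1$, by a map $\varphi_e$. With addition modulo 2,

$$(\varphi_ex)_\ell=x_\ell+c_{e,\ell}(x_1,\dots,x_{\ell-1})$$

if $e$ is not a gate. If $e$ is a gate,

$$(\varphi_ex)_1=b_e,\qquad(\varphi_ex)_\ell=x_{\ell-1}+c_{e,\ell}(x_1,\dots,x_{\ell-2})\quad(\ell\ge2).$$

The bit-valued functions $c_{e,\ell}$ will be chosen later. On $Q\times\{0,1\}^r$, define $g_a(u,x)=(h_a(u),\varphi_ex)$, where $e$ is the arc from $u$ to $h_a(u)$. Call the resulting matrix $B_r$.

For a gate, $\varphi_e$ is two-to-one onto the words beginning with $b_e$. For any other arc it is a bijection. Hence the column sums of $B_r$ lie between $k-1$ and $k+1$. They equal $k$ over every state entered by an even number of gates.

**Lemma 1.** *For $2^{r-1}|Q|\le n\le2^r|Q|$, there is a strongly connected definite network on $n$ nodes of depth at most $M+r|Q|$, with column sums at most $2k+2$ and $\|B^t\|_\perp\le\sqrt2\,\|B_r^t\|_\perp$ for all $t$. For $n=2^r|Q|$ it is $B_r$ itself. If all arcs are gates, the depth is at most $M+r$.*

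*Proof.* Apply the same sequence of maps to two nodes of $Q\times\{0,1\}^r$. After $M$ steps their states agree, and from then on they follow the same arcs. No arc shortens the common prefix of their words, and a gate lengthens it until the words agree. Any $|Q|$ consecutive arcs contain a cycle, hence a gate. This proves the depth bounds for $B_r$.

Pair the nodes that differ only in their last bit. A gate sends a pair to one node, and any other arc sends it onto a pair. The non-gate arcs form an acyclic graph, so we can list the pairs in such a way that each is sent only onto earlier pairs. Merge the two members of each of the first $2^r|Q|-n$ pairs.

The maps $g_a$ descend to the merged nodes and remain definite. The inputs of a node remain distinct because their states are distinct. Column sums lie between $1$ and $2k+2$, which also gives strong connectivity. Finally, pulling functions back to $Q\times\{0,1\}^r$ intertwines $B$ with $B_r$ and multiplies the distance to the constants by a factor in $[1,\sqrt2]$. ∎

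The functions on $Q\times\{0,1\}^r$ split orthogonally as $V_0\oplus\cdots\oplus V_r$. Here $V_0$ consists of the functions of $u$ alone, and $V_\ell$ consists of the functions

$$(-1)^{x_\ell}f(u,x_1,\dots,x_{\ell-1}). \tag{4}$$

The function in Eq. 4 has squared norm $2^{r-\ell+1}\|f\|^2$. For $\ell\ge1$, non-gate arcs preserve $V_\ell$ and gates map it into $V_{\ell-1}$. The functions $c_{e,\ell}$ act on $V_\ell$ as freely chosen signs, as in the two-fold lifts of Bilu and Linial [14].

### Choice of signs

We use two results of Marcus, Spielman and Srivastava.

**(A)** [15] A bipartite graph whose sides have degrees at most $p\ge2$ and $q\ge2$ has a signing whose biadjacency matrix has norm at most $\sqrt{p-1}+\sqrt{q-1}$. Their bound is the spectral radius of the universal cover, which here is a subtree of the $(p,q)$-biregular tree.

**(B)** [16, Theorem 1.7] Let $v_i$ be independent, finitely supported random vectors. With positive probability, the least eigenvalue of $\sum_iv_iv_i^\top$ is at least the least root of its expected characteristic polynomial, which is real-rooted.

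Applying (A) to each of $t$ successive steps would lose a factor of about $2^t$. The next lemma avoids this. Cohen and Maor avoided a similar loss in products of expanders by relabelling vertices [17]; here only signs may be chosen. A digraph is *layered* if its vertices have integer levels and every arc raises the level by one.

**Lemma 2.** *Let $z>\sqrt k$ and $\gamma=\sqrt k/z$. Every layered digraph with in- and out-degrees at most $k$ has a signed adjacency matrix $S$ such that*

$$\|S^t\|\le(1-\gamma)^{-3/2}z^t\qquad\text{for all }t\ge0.$$

*Proof.* Let the digraph have $\nu$ vertices. Choose independent uniform signs, and put $X=zI-S$. The rows of $X$ are independent, so (B) applies to $X^\top X$. By the Cauchy–Binet formula,

$$\mathbb E\det(X^\top X-xI)=\sum_{|R|=|R'|}(-x)^{\nu-|R|}\,\mathbb E\det(X_{R,R'})^2,$$

where $R$ and $R'$ run over sets of rows and columns. Different nonzero terms in the expansion of a minor use different sets of arcs, so cross terms have mean zero.

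Each remaining term selects some arcs, which form vertex-disjoint directed paths, and some diagonal entries at vertices off those paths. Regard every leftover vertex as a path with one vertex. Then $\nu-|R|$ is the number of paths. The expectation therefore equals $z^{2\nu}Z(U)$ with $U$ the whole vertex set, where

$$Z(U)=\sum_{\mathcal P}\ \prod_{\pi\in\mathcal P}\bigl(-xz^{-2|\pi|}\bigr).$$

Here $\mathcal P$ runs over families of disjoint directed paths in $U$, and $|\pi|$ counts vertices.

We claim that $Z(U)\ge\gamma Z(U\setminus v)>0$ for $v\in U$ and $0\le x\le z^2(1-\gamma)^3$. The proof is the induction of Shearer and Dobrushin (see Ref. [18]), starting from $Z(\emptyset)=1$. We have

$$Z(U)=Z(U\setminus v)-x\sum_{\pi\ni v}z^{-2|\pi|}Z(U\setminus\pi).$$

By induction, $Z(U\setminus\pi)\le\gamma^{1-|\pi|}Z(U\setminus v)$. At most $jk^{j-1}$ paths with $j$ vertices contain $v$, and $k/(\gamma z^2)=\gamma$. Hence

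$$\frac{Z(U)}{Z(U\setminus v)}\ \ge\ 1-\frac{x}{z^2}\sum_{j\ge1}j\gamma^{j-1}\ =\ 1-\frac{x}{z^2(1-\gamma)^2}\ \ge\ \gamma.$$

The polynomial is also positive for $x<0$, so its least root exceeds $z^2(1-\gamma)^3$. By (B), some signing satisfies $\|(zI-S)^{-1}\|\le z^{-1}(1-\gamma)^{-3/2}$.

Now $(zI-S)^{-1}=\sum_tz^{-t-1}S^t$. Its block between levels $j$ and $j+t$ is $z^{-t-1}$ times the corresponding block of $S^t$. The blocks of $S^t$ occupy disjoint rows and columns, so $\|S^t\|$ is the largest of their norms. ∎

### Proof of Theorem 2

Take $Q=\{1,\dots,k\}$ and $h_a(u)=a$, so that $M=1$, and make every arc a gate. Put

$$\kappa=\sqrt{k-1}+\sqrt{\lceil k/2\rceil-1},$$

so that $\sqrt2\,\kappa\le(1+\sqrt2)\sqrt k$.

By (A), there is a $\lceil k/2\rceil\times k$ sign matrix of norm at most $\kappa$. Stack it on its negative, and delete one row if $k$ is odd. Use the result as the matrix $((-1)^{b_{uv}})$. The bits entering each state are balanced as required. This matrix represents $B_r:V_1\to V_0$, which therefore has norm at most $\sqrt2\,\kappa$.

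For $\ell\ge2$, the map $B_r:V_\ell\to V_{\ell-1}$ acts on the function $f$ in Eq. 4 through a signed biadjacency matrix. Its rows are indexed by $Q\times\{0,1\}^{\ell-2}$ and have $k$ nonzero entries. Its columns are indexed by $Q\times\{0,1\}^{\ell-1}$ and have at most $\lceil k/2\rceil$ nonzero entries. The underlying graph depends only on earlier choices, and the signs $(-1)^{c_{e,\ell}}$ are free. Choose them by (A), in order of increasing $\ell$. By the normalization of Eq. 4, $B_r$ then has norm at most $\sqrt2\,\kappa$ on $V_\ell$.

The images of $V_1,\dots,V_r$ are orthogonal, and $V_0$ is mapped to constants. Thus $\|B_r\|_\perp\le\sqrt2\,\kappa$. Lemma 1, with the least admissible $r\ge1$, gives all other sizes. ∎

### A self-correcting clock

Fix $N\ge2$. Call a word *periodic* if it has a period less than $N$. We use the following fact.

**(∗)** If two subwords of a sequence $w$ have periods $p,p'<N$ and overlap in at least $2N$ letters, then their union has period $p$.

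Indeed, the period $p$ extends one letter at a time to the right by $w_j=w_{j-p'}=w_{j-p'-p}=w_{j-p}$, and likewise to the left.

We next recall Krieger's marker construction [19] for bi-infinite sequences over $k$ letters. List the nonperiodic words of length $2N+1$, and treat them in turn. At each stage, mark the centre of every occurrence of the current word, unless an earlier mark lies at distance less than $N$. Two occurrences of one such word are at least $N$ apart. Therefore:

- Marks are at least $N$ apart.
- If $j$ is marked, then $w_{j-N}\dots w_{j+N}$ is not periodic.
- If no mark lies at distance less than $N$ from $j$, then $w_{j-N}\dots w_{j+N}$ is periodic.
- Whether $j$ is marked depends only on $w_{j-D},\dots,w_{j+D}$, for some constant $D\ge N$.

Put $P=3D$. Call a time $t$ *marked* if position $t-D$ is marked. Call it *locked* if $w_{t-P+1}\dots w_t$ is periodic. No time is both.

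Any $P$ consecutive times include one that is marked or locked. Indeed, if the times $t+D-P+1,\dots,t+D$ are unmarked, then so are the positions $t-P+1,\dots,t$. The third property above and (∗) then show that $t$ is locked. Define the *age* of a time as the number of steps since the latest marked or locked time. It is less than $P$.

Let $M=2P$ and $Q=\{1,\dots,k\}^M$, with the de Bruijn maps $h_a(u_1\dots u_M)=u_2\dots u_Ma$. This network is definite of depth $M$ and has column sums $k$. A state records the last $M$ letters, which determine the age and whether the present time is marked or locked. We divide the arcs $u\to v$ into three classes:

- *Plain:* $v$ is neither marked nor locked.
- *Locked:* both $u$ and $v$ are locked.
- *Reset:* $v$ is marked, or $v$ is locked and $u$ is not.

**Lemma 3.** *Plain arcs raise the age by one and cannot be followed by locked arcs. At most one locked arc leaves each state. A path of $t$ arcs contains at most $2t/N+2$ resets. Moreover, gates can be chosen so that no gate is plain and every locked state is entered by zero or two gates.*

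*Proof.* The first assertion follows from the definitions. Along a locked arc, (∗) determines the new letter, which gives the second.

Marked times are at least $N$ apart. If two locked times are at most $N$ apart, their windows overlap in at least $2N$ letters, so all times between them are locked by (∗). Hence entries into the locked states are also at least $N$ apart. This bounds the number of resets.

Make every arc entering a marked state a gate. A cycle with no marked state spells a sequence with no marks. By (∗), that sequence has a period $p<N$. Each state $v=v_1\dots v_M$ on the cycle is then periodic, and the cycle enters it from $v_pv_1\dots v_{M-1}$. This arc depends only on $v$, since any other period $p'<N$ of $v$ gives $v_p=v_{p+p'}=v_{p'}$.

For each periodic state $v$, make this arc and one other arc entering $v$ gates. Both are locked arcs, because $M>P$. Every cycle now contains a gate. ∎

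### Proof of Theorem 1

Choose $z>\sqrt k$ and $\beta\in(0,1)$ with $z/\beta<k\rho$. Set

$$K_0=(1-\sqrt k/z)^{-3/2},\qquad K=(k+1)K_0(1-\beta)^{-2}.$$

These constants do not depend on $N$. We can therefore choose $N$ with $zK^{2/N}/\beta\le k\rho$. Build the tower on the states and gates of Lemma 3.

Write $B_r=B_{\rm pl}+B_{\rm lo}+B_{\rm re}$ according to the classes of arcs. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. The matrix $B_{\rm lo}$ has row sums at most $1$. Its column sums are at most $k$, because locked states are entered by an even number of gates. Hence

$$\|B_{\rm lo}\|\le\sqrt k,\qquad\|B_{\rm re}\|\le k+1,\qquad\|B_r\|\le k+1. \tag{5}$$

No plain arc is a gate, so $B_{\rm pl}$ preserves each $V_\ell$. For $\ell\ge1$ it acts there as a signed adjacency matrix on $Q\times\{0,1\}^{\ell-1}$. The digraph has degrees at most $k$, is layered by age, and depends only on choices made at lower values of $\ell$. Choose the functions $c_{e,\ell}$ on plain arcs by Lemma 2, in order of increasing $\ell$, and set them to zero on other arcs. Then

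$$\|B_{\rm pl}^t\|\le K_0z^t\quad\text{on }V_1\oplus\cdots\oplus V_r. \tag{6}$$

All three matrices preserve $V_0$. They therefore act on the quotient by $V_0$, where Eqs. 5 and 6 still hold. Expand $B_r^t$ as a sum of products of the three matrices. A product vanishes unless some path has the corresponding sequence of classes. By Lemma 3, every nonzero product has the form

$$B_{\rm lo}^{i_0}B_{\rm pl}^{j_0}\,B_{\rm re}\,B_{\rm lo}^{i_1}B_{\rm pl}^{j_1}\cdots B_{\rm re}\,B_{\rm lo}^{i_q}B_{\rm pl}^{j_q},\qquad q\le 2t/N+2.$$

On the quotient its norm is at most $[(k+1)K_0]^{q+1}z^t$. The $2q+2$ exponents sum to at most $t$, so there are at most $\beta^{-t}(1-\beta)^{-2q-2}$ ways to choose them. Thus the norm of $B_r^t$ on the quotient is at most

$$(z/\beta)^t\sum_{q\le2t/N+2}K^{q+1}\ \le\ 2K^3\bigl(zK^{2/N}/\beta\bigr)^t\ \le\ 2K^3(k\rho)^t.$$

For $t\ge M$, write $B_r^{t-M}f=f_0+f_1$, with $f_0\in V_0$ and $\|f_1\|\le2K^3(k\rho)^{t-M}\|f\|$. The function $B_r^Mf_0$ is constant, since the network on $Q$ has depth $M$. Therefore

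$$\|B_r^t\|_\perp\le2K^3(k+1)^M(k\rho)^{t-M}.$$

For $t<M$ the norm is at most $(k+1)^M$. Dividing by $k^t$ gives property 3, with a constant independent of $r$.

Lemma 1 extends the result to every $n\ge n_0=k^M$ and supplies strong connectivity and properties 1, 2 and 4. If $k$ is even, every state is entered by an even number of gates, so $B_r/k$ is doubly stochastic. ∎

## Supporting Information

### 1. Lower bounds and expansion

*Proof of Proposition 1.* Let $\Delta$ be the largest out-degree. Row $p_i$ of $W^t$ sums to $1$ and has at most $1+k+\cdots+k^t<2k^t$ nonzero entries. Hence $\|p_i\|^2\ge1/(2k^t)$. Each column has at most $(\Delta+1)^t$ nonzero entries, so each row has support disjoint from all but $2k^t(\Delta+1)^t=o(n)$ rows. Using the Frobenius norm,

$$\|W^t\|_\perp^2\ \ge\ \frac1n\|\Pi W^t\|_F^2\ =\ \frac1{2n^2}\sum_{i,j}\|p_i-p_j\|^2\ \ge\ \frac{1-o(1)}{2k^t}.\qquad∎$$

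*The familiar optimal networks.* Suppose that a hub-free family has a nonempty set $U$ of bounded size that receives no links from outside, such as a root or a seed. Then $W^t\mathbf 1_U$ equals $1$ on $U$ and vanishes on all but $o(n)$ nodes. Hence $\|W^t\|_\perp\ge1-o(1)$.

In a de Bruijn graph, $W=I-L/k$ maps a function of one letter to the same function of the next letter. Thus $\|W^t\|_\perp\ge1$ for $t<\log_kn$.

*Expansion in Theorem 1.* Let $W$ be doubly stochastic, let $\rho<1$, and let $|U|\le n/2$. Summing property 3 over $t$ gives $\|\Pi\mathbf 1_U\|\le\frac{C}{1-\rho}\|(I-W)\mathbf 1_U\|$. The left side squared is at least $|U|/2$. Also, $\|(I-W)\mathbf 1_U\|^2$ is at most $2/k$ times the number of links entering $U$. That number is therefore at least a fixed multiple of $|U|$.

### 2. Nonlinear robustness

*Proof of Theorem 3(a).* The matrix $W$ is nonnegative, with row sums $1$ and column sums at most $3$, so $\|W\|\le2$. Let $\Phi$ be one step of Eq. 2 with $\xi=0$. It is $2s$-Lipschitz in the rms norm and preserves synchronous states. Fix $\tau\ge1$ with $C(s\rho)^\tau\le1/8$.

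Write $x_i=y+u_i$, where $y$ is the mean, and put $e=\sigma(x)>0$. Split $u=u'+u''$, where $u'$ keeps the entries with $|u_i|\le\sqrt e$ and $u''$ keeps the rest. Below, $o(1)$ refers to $e\to0$, uniformly in $n$ and $y$.

For the small entries we linearize. After $t\le\tau$ steps from $y+u'$, the deviation from $F^t(y)$ is at most $s^t\sqrt e$ at every node and at most $(2s)^te$ in rms norm. Uniform continuity of $DF$ then gives

$$\Phi^\tau(y+u')=F^\tau(y)+\bigl(W^\tau\otimes D(F^\tau)(y)\bigr)u'+R,\qquad|R|_{\rm rms}=o(1)\,e.$$

By property 3, $\sigma(\Phi^\tau(y+u'))\le(1/8+o(1))e$.

For the large entries we use positivity. Put $w_i=|u_i''|$. Since $W\ge0$,

$$|\Phi^\tau(x)_i-\Phi^\tau(y+u')_i|\le s^\tau(W^\tau w)_i.$$

Every nonzero $w_i$ exceeds $\sqrt e$, so the mean of $w$ is at most $e^{3/2}$. Splitting $W^\tau w$ into its mean and the remainder gives

$$s^\tau|W^\tau w|_{\rm rms}\le(3s)^\tau e^{3/2}+C(s\rho)^\tau e\le(1/8+o(1))e.$$

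Hence there is $e_0>0$, independent of $n$, such that $\sigma(\Phi^\tau x)\le\sigma(x)/2$ whenever $\sigma(x)\le e_0$.

With disturbances, and with $C_2=\sum_{j<\tau}(2s)^j$, we obtain

$$\sigma(x(t+\tau))\le\tfrac12\sigma(x(t))+C_2\zeta\qquad\text{whenever }\sigma(x(t))\le e_0.$$

For $\eta=e_0/(2C_2)$, the condition $\sigma\le e_0$ persists at all multiples of $\tau$. Iterating, and using the Lipschitz bound at intermediate times, gives Eq. 3. ∎

*Proof of Theorem 3(b).* Let $y$ be the fixed point. Apply Eq. 3 with $\zeta=0$ to the initial states $x_i=y+hf_iv$, for arbitrary $f\in\mathbb R^n$ and $v\in\mathbb R^d$, and let $h\to0$. This gives

$$\|DF(y)^t\|\,\|W^t\|_\perp\le C'\theta^t$$

for all $n$ and $t$. The first factor is at least $k^{t/2}$. Proposition 1 then gives $1/\sqrt2\le C'\theta^t$ for every $t$, which is impossible. ∎

### 3. Continuous time

*Proof of Theorem 4(a).* Expand the entire function $Y(t;a^*(1-z))=\sum_jY_j(t)z^j$. Cauchy's estimate gives $\|Y_j(t)\|\le C_1e^{-\gamma t}(\rho')^{-j}$. Since $\bar\varepsilon L=a^*(I-W)$, the linearized network has fundamental solution $\sum_jW^j\otimes Y_j(t)$. Apply property 3 and sum the geometric series. ∎

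*Proof of Theorem 4(b).* For the networks of Theorem 1, the identity $e^{-tL}=e^{-kt}e^{ktW}$ gives $\|e^{-tL}\|_\perp\le Ce^{-k(1-\rho)t}$. Letting $\rho$ decrease to $k^{-1/2}$ gives rates approaching $k-\sqrt k$.

Conversely, in any binary network with in-degrees at most $k$, the matrix $B=kI-L$ is nonnegative. A row of $B^j$ has sum $k^j$ and fewer than $2k^j$ nonzero entries. The rows $p_i$ of $e^{-tL}=e^{-kt}e^{tB}$ are thus probability vectors with

$$\|p_i\|\ge e^{-kt}\frac{(t\sqrt k)^j}{\sqrt2\,j!}\qquad\text{for every }j.$$

Taking $j=\lfloor t\sqrt k\rfloor$ makes the right side $e^{-(k-\sqrt k)t-O(\log t)}$.

Let $\bar p$ be the average row. For every $J$, each entry of $\bar p$ is at most $(\Delta+1)^J/n+\sum_{j>J}e^{-kt}(kt)^j/j!$. In a hub-free family it follows that $\|\bar p\|\to0$ for fixed $t$. Since

$$\|e^{-tL}\|_\perp^2\ge\frac1n\sum_i\|p_i\|^2-\|\bar p\|^2,$$

no uniform rate exceeds $k-\sqrt k$. ∎
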